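\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\K}{\mathcal K}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\eps}{\varepsilon}

\title{Retrials in Loss Systems with Unequal Job Sizes:\\
Jamming and the Sharp Relaxation Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $N$ identical loss servers under the retrial-of-$d$ policy: a job probes up to $d$ random servers and enters the first one that has room for it. Arrivals are Poisson and service times are exponential. For identical jobs, Cuesta, Jonckheere, Prabhu and Brun proved that the fluid model converges globally, and in that case the convergence is uniform in $d$. We determine how much of this survives when jobs have different demands for $m$ resources.

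For every $m\ge1$ and $\eps\in(0,1)$ we construct a subcritical system which, started empty, rejects a fixed positive fraction of its jobs until time $\min\{d,N\}^{m-\eps}$. This holds for all large $d$ and $N$, and also with unlimited retrials, although the mean-field stationary blocking probability is exponentially small in $d$. The exponent $m$ is optimal. In every system with $m$ resources and for every finite $d$, the fluid model has a unique equilibrium and approaches it in time $O(d^{m-\gamma})$, where $\gamma>0$ depends on the system. The same time scale governs the time-averaged error of the finite system when $N\ge d^{2m+1}$. In particular, over a long finite horizon, allowing more retrials can multiply the number of rejected jobs by an arbitrarily large factor.
\end{abstract}

\noindent\textbf{Keywords:} loss systems, retrials, packing constraints, mean-field limit, relaxation time.

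\section{Introduction}

A dispatcher that knows nothing about its servers can reduce blocking by trying several of them. Under the \emph{retrial-of-$d$} policy, it probes uniformly chosen servers one after another, places the job at the first that can hold it, and gives up after $d$ failures. The budget $d$ is spent only when servers are full, so a large budget looks almost free. This paper shows that it has a cost when jobs have different sizes: it can lock the servers into a wasteful packing. We find the worst-case duration of this effect, as a power of $d$.

We consider $N$ identical servers, each offering $m$ resources, such as processors and memory. There are finitely many job types, each with its own demand vector, Poisson arrival rate and exponential service rate. The system is \emph{subcritical} if some way of packing the servers carries more than the offered load of every type.

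Cuesta, Jonckheere, Prabhu and Brun \cite{CJPB} study retrial-of-$d$ for identical jobs. They prove that the fluid model has a unique equilibrium and that every trajectory converges to it. They also note that uniqueness extends to several job types if all of them use the same capacity. Their convergence proof, like that of Xie, Dong, Lu and Srikant \cite{Xie} for power-of-$d$, rests on monotonicity. This also gives a rate that does not depend on $d$ (Remark~\ref{rem:equal}).

The closest work on unequal jobs is by Stolyar \cite{Stolyar}. His algorithm GRAND-F places a job uniformly among all servers where it fits, which is the case $d=\infty$. For subcritical loads he proves local stability of an equilibrium without blocking, and conjectures that the stationary blocking probability vanishes as $N\to\infty$. He also points out that the fluid limits may have suboptimal invariant points. We know of no earlier estimate of how long a system started empty can be held in such states. Slow relaxation caused by eager filling is familiar from adsorption--desorption models \cite{KB} and from random-access networks \cite{Zocca}. In those models the filling rates are given parameters. Here they depend on the state, and they become large only for types that can hardly find room.

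Our main contribution is a lower bound (Theorem~\ref{thm:lower}). For each $m\ge1$ and $\eps\in(0,1)$ we give a subcritical system with $m$ resources and $m+1$ job types that jams when started empty. For all large $N$ and $d$, including $d=\infty$, it rejects a fixed fraction of the jobs until time $\min\{d,N\}^{m-\eps}$. The fraction depends on $m$ and $\eps$, but not on $d$ or $N$. Thus one resource and two job sizes already destroy the uniformity in $d$. For GRAND-F, no single polynomial in $N$ bounds the time needed to reach low blocking in all subcritical systems.

A second contribution is the matching upper bound (Theorem~\ref{thm:upper}). For every system with $m$ resources and every finite $d$, the fluid model has a unique equilibrium $\pi$, and its distance to $\pi$ at time $t$ is at most $K\exp(-ct/d^{m-\gamma})$. The constants $K,c,\gamma>0$ depend only on the system. So the worst-case relaxation exponent equals the number of resources, however many job types there are and however many jobs fit in a server. Theorem~\ref{thm:finite} gives a time-averaged version for finite $N$, which is effective when $N\ge d^{2m+1}$. For $d=\infty$ we prove only the lower bound, and we make no claim about the stationary regime of GRAND-F.

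The upper bound builds on known ideas. Our Lyapunov function is an entropy plus a function of the mean occupancies, a form introduced by Antunes, Fricker, Robert and Tibi \cite{AFRT}; entropy functions are also used for random placement in \cite{SZ,Stolyar}. In \cite{AFRT} the arrival rates are functions of the mean occupancies. Here they are not, and we use instead the rate that would sustain a given occupancy. Bounding entropy through the depth of energy barriers follows Holley and Stroock \cite{HS} and Diaconis and Saloff-Coste \cite{DSC}. The exponent $m$ arises when we build paths with low barriers by rounding the edges of a packing polytope.

\subsection*{Organization}
Section~\ref{sec:model} defines the model. Section~\ref{sec:unique} introduces the Lyapunov function and identifies the equilibrium. Section~\ref{sec:conv} proves the upper bounds. Section~\ref{sec:lower} constructs the jamming example and derives the sharp exponent. Two auxiliary probabilistic estimates and the finite-$N$ upper bound are proved in Section~\ref{sec:add}.

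\section{Description of the model}\label{sec:model}

A \emph{system with $m$ resources} consists of a capacity vector $\mathbf C\in\mathbb N^m$ and a finite set $\mathcal R$ of job types. Type $r$ has a nonzero demand $\mathbf b_r\in\mathbb N_0^m$ with $\mathbf b_r\le\mathbf C$, and rates $\lambda_r,\mu_r>0$. We put $\rho_r=\lambda_r/\mu_r$. The number of servers $N$ and the budget $d\in\mathbb N\cup\{\infty\}$ are not part of the system. The letters $K$ and $c$ denote positive constants that depend only on the system and may change from line to line.

Jobs of type $r$ arrive as a Poisson process of rate $N\lambda_r$ and have exponential service times of rate $\mu_r$, all independently. Servers are probed uniformly with replacement. When $d=\infty$, a job is placed uniformly among the servers where it fits, and is rejected if there is none.

The possible configurations of a server, and those that accept a job of type $r$, are
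\[
\K=\Big\{k\in\mathbb N_0^{\mathcal R}:\sum_rk_r\mathbf b_r\le\mathbf C\Big\},
\qquad \K_r=\{k\in\K:k+e_r\in\K\}.
\]
Let $\mathcal S$ be the set of probability vectors on $\K$, with the $\ell_1$ norm $|\cdot|$. The state $X(t)\in\mathcal S$ lists the fractions of servers in each configuration. For $x\in\mathcal S$, the fraction of servers that accept type $r$ and the number of type-$r$ jobs per server are
\[
u_r(x)=\sum_{k\in\K_r}x_k,\qquad y_r(x)=\sum_{k\in\K}k_rx_k .
\]
Put
\[
g(u)=\sum_{0\le j<d}(1-u)^j,\qquad \phi(u)=1-(1-u)^d,
\]
with $\phi(u)=\mathbf 1\{u>0\}$ if $d=\infty$. A job of type $r$ is admitted with probability $\phi(u_r)$. Each server in $\K_r$ receives such jobs at rate $a_r=\lambda_rg(u_r)$. For $0<u\le1$ we have $\phi(u)=ug(u)$ and
\begin{equation}\label{eq:g}
1-\phi(u)\le e^{-du},\qquad
\max\big\{1,\tfrac12\min\{d,1/u\}\big\}\le g(u)\le\min\{d,1/u\}.
\end{equation}
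The chain $X$ has jumps of size $2/N$, and its total jump rate is at most $KN$ for every $d$. We measure blocking over a horizon $T$ by
\[
B_r(T)=\frac1T\int_0^T\E\big[1-\phi(u_r(X(t)))\big]\,dt .
\]
This is the expected number of type-$r$ jobs rejected in $[0,T]$, divided by $N\lambda_rT$.

\begin{definition}
For finite $d$, the \emph{fluid model} is the equation $\dot x=F(x)$ on $\mathcal S$, where
\[
F(x)=\sum_r\sum_{k\in\K_r}J_{k,r}(x)\,(\mathbf 1_{k+e_r}-\mathbf 1_k),\qquad
J_{k,r}(x)=a_rx_k-\mu_r(k_r+1)x_{k+e_r},
\]
and $\mathbf 1_k$ is the point mass at $k$.
\end{definition}

The field $F$ is polynomial and leaves $\mathcal S$ invariant, so solutions exist for all time and are unique. A solution is the law of a chain on $\K$ whose rates $a_r(t)$ lie in $[\lambda_r,d\lambda_r]$. Hence all its coordinates are positive for $t>0$. Since $F$ is the drift of $X$, Kurtz's theorem \cite[Chapter~11, Theorem~2.1]{EK} applies: for fixed $d$, if $X(0)\to x(0)$ as $N\to\infty$, then $X\to x$ in probability, uniformly on bounded intervals.

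\begin{definition}
A system is \emph{subcritical} if some $\bar x\in\mathcal S$ has $y_r(\bar x)>\rho_r$ for every $r$.
\end{definition}

\begin{remark}\label{rem:equal}
The model of \cite{CJPB} has one type, of unit size and with $\mu=1$. Its fluid model preserves the order of the tails $s_j=\sum_{k\ge j}x_k$ \cite[proof of Lemma~5]{CJPB}, and $\frac{d}{dt}\sum_{j\ge1}s_j=\lambda(1-s_C^d)-\sum_{j\ge1}s_j$. Every solution therefore lies between the solutions $s^-$ and $s^+$ started empty and full, and $\sum_j(s_j^+(t)-s_j^-(t))\le Ce^{-t}$. This bound does not involve $d$.
\end{remark}

\section{Uniqueness}\label{sec:unique}

In this section and the next, $d$ is finite. For $x\in\mathcal S$, put
\[
\beta_r=\rho_rg(u_r)\in[\rho_r,d\rho_r],\qquad w_r=\beta_ru_r=\rho_r\phi(u_r),\qquad
\nu_k=\frac1Z\,\frac{\beta^k}{k!}\quad(k\in\K).
\]
Here $\beta^k=\prod_r\beta_r^{k_r}$, $k!=\prod_rk_r!$, and $Z$ normalizes $\nu$. All these quantities depend on $x$. The vector $\nu$ is the stationary law of one server whose arrival rates are frozen at their current values.

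\begin{prop}\label{prop:unique}
The equation $F(\pi)=0$ has exactly one solution $\pi\in\mathcal S$. If the system is subcritical, then $u_r(\pi)\ge c$ for all $r$ and $d$. The equilibrium blocking probabilities $(1-u_r(\pi))^d$ are then at most $e^{-cd}$.
\end{prop}

The proof uses a convex Lyapunov function. Since $\phi$ is an increasing homeomorphism of $[0,1]$, we may define
\[
\ell_r(s)=\log\Big(\rho_r\,g\big(\phi^{-1}(\min\{s/\rho_r,1\})\big)\Big),\qquad s\ge0.
\]
This function is continuous and non-increasing, takes values in $[\log\rho_r,\log(d\rho_r)]$, and satisfies $\ell_r(w_r)=\log\beta_r$. Set
\[
V(x)=\sum_kx_k\log(k!\,x_k)-\sum_r\int_0^{y_r(x)}\ell_r(s)\,ds .
\]
Then $V$ is continuous and strictly convex on $\mathcal S$, and $|V|\le K\log(2d)$.

Write $\Ent(x|\nu)=\sum_kx_k\log(x_k/\nu_k)$. For $x$ with positive coordinates, put $f_k=\sqrt{x_k/\nu_k}$, $\mathcal D(x)=-\nabla V(x)\cdot F(x)$, and
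\[
\mathcal E(x)=\sum_r\sum_{k\in\K_r}\nu_{k+e_r}(f_{k+e_r}-f_k)^2,\qquad
\Gamma(x)=\sum_r(w_r-y_r)\big(\ell_r(y_r)-\ell_r(w_r)\big).
\]
Each term of $\Gamma$ is nonnegative, because $\ell_r$ is non-increasing.

\begin{lemma}\label{lem:V}
For every $x\in\mathcal S$ with positive coordinates,
\[
\mathcal D(x)\ge c\big(\mathcal E(x)+\Gamma(x)\big),\qquad
V(x)-\min_{\mathcal S}V\le\Ent(x|\nu)+\Gamma(x).
\]
\end{lemma}

\begin{proof}
For $k\in\K_r$,
\[
\partial_kV-\partial_{k+e_r}V
=\log\frac{\beta_rx_k}{(k_r+1)x_{k+e_r}}+\ell_r(y_r)-\ell_r(w_r).
\]
Also $\sum_{k\in\K_r}J_{k,r}=\mu_r(w_r-y_r)$. Therefore
\[
\mathcal D(x)=\sum_r\sum_{k\in\K_r}J_{k,r}\log\frac{\beta_rx_k}{(k_r+1)x_{k+e_r}}
+\sum_r\mu_r(w_r-y_r)\big(\ell_r(y_r)-\ell_r(w_r)\big).
\]
The first claim follows from $(p-q)\log(p/q)\ge4(\sqrt p-\sqrt q)^2$ and $\beta_r\nu_k=(k_r+1)\nu_{k+e_r}$.

For the second, keep $\beta$, $w$ and $\nu$ at their values at $x$, and let $\psi_r(s)=\int_0^s(\ell_r(w_r)-\ell_r(s'))\,ds'$. This convex function is minimal at $w_r$. For every $x'\in\mathcal S$,
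\[
V(x')=\Ent(x'|\nu)-\log Z+\sum_r\psi_r(y_r(x'))\ge-\log Z+\sum_r\psi_r(w_r).
\]
Hence $V(x)-\min V\le\Ent(x|\nu)+\sum_r(\psi_r(y_r)-\psi_r(w_r))$. By convexity, the last sum is at most $\sum_r(y_r-w_r)\psi_r'(y_r)=\Gamma(x)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:unique}]
Let $\pi$ be the unique minimizer of $V$. Its coordinates are positive, since $s\log s$ has slope $-\infty$ at $0$. So $\partial_kV(\pi)$ does not depend on $k$, and $\mathcal D(\pi)=0$.

By Lemma~\ref{lem:V}, any positive $x$ with $\mathcal D(x)=0$ has $\mathcal E(x)=\Gamma(x)=0$. Then $f$ is constant, so $x=\nu$, $F(x)=0$, and $x$ minimizes $V$. In particular $F(\pi)=0$. Conversely, a zero of $F$ is invariant for an irreducible chain on $\K$. It is therefore positive and has $\mathcal D=0$, so it equals $\pi$.

Now suppose that $y_r(\bar x)>\rho_r$ for all $r$, and evaluate $\beta$ and $Z$ at $\pi$. Subtracting $\Ent(\pi|\pi)=0$ from $\Ent(\bar x|\pi)\ge0$ gives
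\[
\sum_r\big(y_r(\bar x)-y_r(\pi)\big)\log\beta_r\le K .
\]
Since $y_r(\pi)=\rho_r\phi(u_r(\pi))\le\rho_r$, the coefficients lie in $[c,K]$. As $\beta_r\ge\rho_r$, it follows that every $\beta_r\le K$. An empty server accepts every type, so $u_r(\pi)\ge1/Z\ge c$.
\end{proof}

The second part of $V$ is convex and $\nabla V(\pi)\cdot(x-\pi)=0$. Together with Pinsker's inequality, this gives
\begin{equation}\label{eq:pinsker}
V(x)-V(\pi)\ge\Ent(x|\pi)\ge\tfrac12|x-\pi|^2 .
\end{equation}

\section{Convergence results}\label{sec:conv}

\begin{theorem}\label{thm:upper}
For every system with $m$ resources there are $K,c>0$ and $\gamma\in(0,1/2]$ such that, for every finite $d$ and every solution of the fluid model,
\[
|x(t)-\pi|\le K\exp\big(-ct/d^{\,m-\gamma}\big),\qquad t\ge0 .
\]
\end{theorem}

\begin{theorem}\label{thm:finite}
With the same $\gamma$, for every finite $d$, every $N$, every initial state and every $T>0$,
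\[
\frac1T\int_0^T\E|X(t)-\pi|^2\,dt\le K\Delta,\qquad
\Delta=d^{\,m-\gamma}\Big(\frac1T+\sqrt{\frac dN}\,\log(2N)\Big).
\]
If the system is subcritical, then $B_r(T)\le e^{-cd}+K\Delta$ for every $r$.
\end{theorem}

Both theorems rest on a bound for the barriers between configurations; the proof of Theorem~\ref{thm:finite} is postponed to Section~\ref{sec:add}. A \emph{step} in $\K$ joins $k$ and $k+e_r$, in either direction, and its \emph{top} is $k+e_r$.

\begin{lemma}\label{lem:path}
There is $\gamma\in(0,1/2]$, depending only on the system, with the following property. Let $\theta\in[0,1]^{\mathcal R}$, and let $k,k'\in\K$ satisfy $\theta\cdot k\le\theta\cdot k'$. Then $k$ and $k'$ are joined by a simple path of steps in $\K$ whose tops $l$ all satisfy
\[
\theta\cdot l\ge\theta\cdot k-(m-2\gamma).
\]
\end{lemma}

\begin{proof}
Take a set $I$ of items containing $\max_{l\in\K}l_r$ items of each type $r$, and let $r(i)$ be the type of item $i$. Choose $\chi\in(0,1)^m$ such that $1,\chi_1,\dots,\chi_m$ are linearly independent over $\mathbb Q$. Consider the full-dimensional polytope
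\[
P=\Big\{z\in[0,1]^I:\sum_iz_i\mathbf b_{r(i)}\le\mathbf C+\chi\Big\}.
\]

At a vertex $z$, form the submatrix of the demand matrix whose rows are the tight resource constraints and whose columns are the items with $0<z_i<1$. Its columns are independent because $z$ is a vertex. Its rows are independent too: otherwise a nontrivial rational combination of the $\chi_j$ would be rational. So the submatrix is square. Hence $z$ has at most $m$ fractional coordinates, and exactly $|I|$ of the defining inequalities are tight at $z$.

Let $I(z)=\{i:z_i=1\}$, and let $k(z)$ count the items of each type in $I(z)$. Demands and capacities are integers, so $k(z)\in\K$. The fractional coordinates of a vertex sum to less than $m$. There are finitely many vertices, so these sums are all at most $m-2\gamma$ for some $\gamma\in(0,1/2]$, which does not depend on $\theta$. Writing $\Theta(z)=\sum_i\theta_{r(i)}z_i$, we obtain
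\begin{equation}\label{eq:round}
\theta\cdot k(z)\ge\Theta(z)-(m-2\gamma)\qquad\text{at every vertex }z .
\end{equation}

Adjacent vertices $z,z'$ share $|I|-1$ tight inequalities. So each of $I(z)\setminus I(z')$ and $I(z')\setminus I(z)$ has at most one element. Passing through $I(z)\cap I(z')$, we go from $k(z)$ to $k(z')$ in at most two steps, whose tops are $k(z)$ or $k(z')$.

The configurations $k$ and $k'$ come from $0$--$1$ points of $P$. These are vertices, with $\Theta$-values $\theta\cdot k$ and $\theta\cdot k'$. From any vertex, an edge path along which $\Theta$ increases leads to the face where $\Theta$ is maximal, and the graph of that face is connected \cite[Chapter~3]{Ziegler}. So our two vertices are joined by an edge path on which $\Theta\ge\theta\cdot k$. Convert it into steps, apply \eqref{eq:round}, and erase loops.
\end{proof}

\begin{prop}\label{prop:ls}
For every $x\in\mathcal S$ with positive coordinates,
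\[
V(x)-V(\pi)\le Kd^{\,m-2\gamma}\log(2d)\,\mathcal D(x).
\]
\end{prop}

\begin{proof}
Write $\beta_r=\rho_rd^{\theta_r}$ with $\theta\in[0,1]^{\mathcal R}$, and let $k^*$ maximize $\theta\cdot k$ over $\K$. For any $k,l\in\K$ we have $\nu_l/\nu_k\ge c\,d^{\,\theta\cdot(l-k)}$. The path from $k$ to $k^*$ given by Lemma~\ref{lem:path} has fewer than $|\K|$ steps. By Cauchy--Schwarz along it,
\[
\nu_k(f_k-f_{k^*})^2\le Kd^{\,m-2\gamma}\mathcal E(x).
\]
The mean $\bar f=\sum_k\nu_kf_k$ lies in $[0,1]$, since $\sum_k\nu_kf_k^2=1$. Hence
\[
\sum_k\nu_k(f_k-1)^2=2(1-\bar f)\le2(1-\bar f^{\,2})\le2\sum_k\nu_k(f_k-f_{k^*})^2
\le Kd^{\,m-2\gamma}\mathcal E(x).
\]
For $s\ge0$ we have $s^2\log s^2-s^2+1\le K(1+\log^+s)(s-1)^2$, because the ratio of the two sides stays bounded near $0$, $1$ and $\infty$. Moreover $f_k^2\le1/\nu_k\le Kd^K$. Therefore
\[
\Ent(x|\nu)=\sum_k\nu_k(f_k^2\log f_k^2-f_k^2+1)\le Kd^{\,m-2\gamma}\log(2d)\,\mathcal E(x),
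\]
and Lemma~\ref{lem:V} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For $t>0$ the solution is positive and $\frac{d}{dt}V(x(t))=-\mathcal D(x(t))$. Proposition~\ref{prop:ls}, the bound $|V|\le K\log(2d)$ and \eqref{eq:pinsker} give
\[
|x(t)-\pi|\le K\sqrt{\log(2d)}\,\exp\Big(-\frac{ct}{d^{\,m-2\gamma}\log(2d)}\Big).
\]
We also have $|x(t)-\pi|\le2$. Take the weighted geometric mean of these two bounds, with weight $1/\log_2(2d)$ on the first. The prefactor becomes bounded, and the rate becomes $c/(d^{\,m-2\gamma}\log^2(2d))\ge c/d^{\,m-\gamma}$.
\end{proof}

\section{Lower bound on the relaxation time}\label{sec:lower}

We now show that no exponent below $m$ works in Theorem~\ref{thm:upper}, even for subcritical systems started empty. The value $d=\infty$ is allowed again.

\begin{theorem}\label{thm:lower}
Let $m\ge1$ and $\eps\in(0,1)$. There are a subcritical system with $m$ resources, job types $0,1,\dots,m$ and unit service rates, and constants $\delta,c,D_0>0$, with the following properties. Let $N\in\mathbb N$ and $d\in\mathbb N\cup\{\infty\}$ satisfy $D:=\min\{d,N\}\ge D_0$, and let all servers start empty.
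\begin{itemize}
\item[(i)] With probability at least $1-e^{-N^c}$, we have $y_1(X(t))\le\rho_1-\delta$ for all $t\le D^{m-\eps}$.
\item[(ii)] $B_1(T)\ge\delta/4$ whenever $8/\delta\le T\le D^{m-\eps}$.
\item[(iii)] For finite $d\ge D_0$, the fluid solution started empty satisfies $|x(t)-\pi|\ge\delta/4$ for all $t\le d^{\,m-\eps}$.
\end{itemize}
\end{theorem}

\subsection{The construction}

Put $\eta=\eps/(5m)$. Fix an integer $n$ with $(n-1)\eta\ge2m$, and large enough for the estimates below. Every resource has capacity $4n+2$. A \emph{small} job, of type $0$, needs $2$ units of every resource. A \emph{large} job of type $i\in\{1,\dots,m\}$ needs $2n+1$ units of resource $i$ and nothing else. All service rates are $1$, and
\[
\lambda_0=\frac{4n}5,\qquad \lambda_1=\dots=\lambda_m=\frac65+\frac1{3n}.
\]
A server therefore has room for
\begin{itemize}
\item two large jobs of each type, if $k_0=0$;
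\item one large job of each type, if $1\le k_0\le n$;
\item no large job, if $n<k_0\le2n+1$.
\end{itemize}
For $n\ge3$,
\[
\frac{\lambda_0}{2n+1}+\frac{\lambda_1}2=1-\frac2{5(2n+1)}+\frac1{6n}<1 .
\]
Mixing the configurations $(2n+1,0,\dots,0)$ and $(0,2,\dots,2)$ shows that the system is subcritical.

The idea is as follows. If no server holds more than $n$ small jobs, then the small jobs occupy at least $4/5$ of the servers. This leaves at most $6/5<\lambda_1$ places per server for each large type. Large jobs are then blocked, and they refill any vacancy at a rate close to $D$. A server can pass from $n$ to $n+1$ small jobs only when all $m$ of its large places are vacant at once, which happens a fraction of about $D^{-m}$ of the time. Small jobs could take these rare chances more often if they too were short of room. But in that case they hardly ever vacate a server, so their shortage does not last.

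To make this precise, let $z_j$ be the fraction of servers with $k_0=j$, and let $A=\sum_{j>n}z_j$. We count the vacant places for small and large jobs by
\begin{align*}
H&=\sum_{j=1}^n(n-j)z_j+\sum_{j>n}(2n+1-j)z_j=n(1-z_0)+(n+1)A-y_0,\\
G_i&=1+z_0-A-y_i\in[0,2],\qquad 1\le i\le m .
\end{align*}
A server that contributes to $H$ accepts a small job. Any other server that accepts a small job has $k_0\in\{0,n\}$ and also accepts type $1$. Thus
\begin{equation}\label{eq:holes}
H/n\le u_0\le H+G_1,\qquad G_i/2\le u_i\le G_i .
\end{equation}
Define a smoothed deficit $v$ of small jobs, and the corresponding error $\xi$, by
\[
\dot v=\lambda_0(1-\phi(u_0))-v,\quad v(0)=\lambda_0,\qquad \xi=\lambda_0-y_0-v .
\]
Then $0\le v\le\lambda_0$. If $\mathcal L$ is the generator of the Markov process $(X,v)$, then $\mathcal L\xi=-\xi$, and $\xi(0)=0$.

From now on $n$ is fixed and $D$ is sufficiently large in terms of $m,\eps,n$. We use the scales
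\[
T_*=D^{m-\eps},\qquad h=D^{-\eta},\qquad \tau=\frac1{Dh^3},\qquad t_0=n^2 .
\]
Since $\eta<1/5$, as $D\to\infty$ we have
\begin{equation}\label{eq:scales}
\frac1{Dh}\le\tau=o(h),\qquad h^{(n-1)/2}\le D^{-m}\le\tau^m,\qquad T_*\tau^m=D^{-2\eps/5}\to0 .
\end{equation}

\subsection{Auxiliary estimates}

The first lemma says that small jobs initially spread over most servers without crowding any. The second is a routine drift estimate. Both are proved in Section~\ref{sec:add}.

\begin{lemma}\label{lem:start}
With probability at least $1-Ke^{-cN}$,
\[
y_1\le\tfrac{11}{10}\ \text{ on }[0,t_0],\qquad
(n+1)A+v\le n^{-4}\ \text{ on }[n,t_0],\qquad z_0(t_0)\le\tfrac1{10}.
\]
\end{lemma}

\begin{lemma}\label{lem:drift}
Let $Y$ be one of $\xi,-\xi,G_1,\dots,G_m$. Let $\kappa,\omega\in(0,1]$ with $\omega\ge2/N$. Outside an event of probability at most $K(1+T_*/\omega)e^{-c\kappa\omega N}$, the following holds for all $0\le s\le t\le T_*$. If $\mathcal LY\le-\kappa$ at all times in $[s,t)$ at which $Y>\omega$, then
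\[
Y(t)\le\max\{3\omega,\ Y(s)+\omega-\kappa(t-s)/2\}.
\]
\end{lemma}

The next lemma shows that large jobs are short of room as long as $A$ and $v$ are small.

\begin{lemma}\label{lem:large}
Suppose that
\begin{equation}\label{eq:trap}
|\xi|<h/4,\qquad (n+1)A+v<n^{-2}.
\end{equation}
Then, for $1\le i\le m$, we have $y_i\le\lambda_1-1/(4n)$, and $\mathcal LG_i\le-1/(10n)$ whenever $G_i>1/(Dh)$.
\end{lemma}

\begin{proof}
Counting small jobs gives $y_0\le n-nz_0-(n-1)z_1+(n+1)A$. Since $y_0=\lambda_0-v-\xi$, condition \eqref{eq:trap} yields $nz_0+(n-1)z_1\le n/5+2n^{-2}$. Hence
\[
z_0\le\frac15+n^{-2},\qquad z_0+z_1\le\frac15+\frac1{5(n-1)}+n^{-2}.
\]
The first claim follows from $y_i\le1+z_0$.

If $G_i>1/(Dh)$, then $1-\phi(u_i)\le e^{-1/(2h)}$ by \eqref{eq:g} and \eqref{eq:holes}. The drift of $z_0$ is at most $z_1$, and that of $-A$ is at most $(n+1)A$. So, for large $n$ and $D$,
\[
\mathcal LG_i\le z_1+(n+1)A+y_i-\lambda_1\phi(u_i)
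\le\frac1{5(n-1)}-\frac1{3n}+2n^{-2}+2e^{-1/(2h)}\le-\frac1{10n}.\qedhere
\]
\end{proof}

It remains to keep $A$ and $v$ small. We use two potentials, one that barely grows when small jobs have room and one that barely grows when they do not. Let $p(k)$ be the number of large types present in configuration $k$, and put
\[
f_1(k)=\begin{cases}1,&k_0>n,\\ \tau^{1+p(k)},&k_0\le n,\end{cases}
\qquad
f_2(k)=\begin{cases}0,&k_0\ge n,\\ h^{k_0/2},&k_0<n.\end{cases}
\]
These are smoothed indicators of $\{k_0>n\}$ and $\{k_0=0\}$. Define
\[
\Psi_1=(n+1)\sum_kf_1(k)X_k+v,\qquad
\Psi_2=n\sum_kf_2(k)X_k-n+\lambda_0+2h,\qquad
U=e^{N\Psi_1}+e^{N\Psi_2}.
\]

\begin{lemma}\label{lem:U}
If $|\xi|<h/4$ and $G_i<4/(Dh)$ for all $i$, then $\mathcal LU\le KN\tau^mU$.
\end{lemma}

\begin{proof}
Write $\mathcal Le^{N\Psi_j}=NQ_je^{N\Psi_j}$ for $j=1,2$. Let $q(k,k')$ be the current rate at which one server moves from $k$ to $k'$. Then
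\[
Q_1=\dot v+\sum_kX_k\sum_{k'}q(k,k')\big(e^{(n+1)(f_1(k')-f_1(k))}-1\big).
\]
The formula for $Q_2$ is the same with $nf_2$ in place of $(n+1)f_1$, and without $\dot v$. The total jump rate is at most $KN$, so $Q_1,Q_2\le K$ in every state. We will use that $e^s-1\le Ks$ on $[0,n+1]$ and $e^s-1\le cs$ on $[-n-1,0]$. Only configurations with $X_k>0$ need to be considered.

\emph{Step 1: if $H\ge h$, then $Q_1\le K\tau^m$.}
By \eqref{eq:g} and \eqref{eq:holes}, $a_0\le K/h$ and $\dot v\le\lambda_0e^{-dh/n}\le\tau^m$. Also, a server that accepts type $i\ge1$ receives it at rate at least $Dh/8$.

If $k_0>n$, no move increases $f_1$. If $k_0\le n$, only three kinds of move change $f_1$.
\begin{itemize}
\item A large job of an absent type arrives. This is possible whenever $p(k)<m$, has rate at least $Dh/8$, and lowers $f_1$ by at least $f_1(k)/2$.
\item The only job of some large type leaves. This needs $p(k)\ge1$, has total rate at most $m$, and raises $f_1$ by at most $f_1(k)/\tau$.
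\item A small job arrives at $(n,0,\dots,0)$. This has rate $a_0$ and raises $f_1$ by at most $1$.
\end{itemize}
So the inner sum in $Q_1$ is at most
\[
\begin{array}{ll}
K/h-cDh\tau=K/h-c/h^2\le0&\text{if }p(k)=0,\\[2pt]
f_1(k)\,(KDh^3-cDh)\le0&\text{if }0<p(k)<m,\\[2pt]
K\tau^m&\text{if }p(k)=m.
\end{array}
\]

\emph{Step 2: if $H\le3h$, then $Q_2\le K\tau^m$.}
Now $u_0\le4h$ by \eqref{eq:holes} and \eqref{eq:scales}. A server with $1\le k_0<n$ therefore receives small jobs at rate at least $1/(8h)$, and each arrival lowers $f_2$ by at least $f_2(k)/2$. Its small jobs leave at total rate at most $n$, and each departure raises $f_2$ by at most $f_2(k)/\sqrt h$. Its inner sum is at most $f_2(k)(K/\sqrt h-c/h)\le0$. If $k_0=0$ or $k_0>n$, no move increases $f_2$. If $k_0=n$, the inner sum is at most $Kh^{(n-1)/2}\le K\tau^m$.

\emph{Step 3: a potential is negligible where its estimate is unavailable.}
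We have $0\le\sum_kf_1(k)X_k-A\le\tau$ and $0\le\sum_kf_2(k)X_k-z_0\le\sqrt h\,H$. By the definitions of $H$ and $\xi$,
\[
-n\sqrt h\,H\le\Psi_1-\Psi_2-(H-\xi-2h)\le(n+1)\tau .
\]
Thus $H<h$ implies $\Psi_1\le\Psi_2-h/2$, and $H>3h$ implies $\Psi_2\le\Psi_1-h/2$. In all cases,
\[
\mathcal LU\le KN\big(\tau^m+e^{-Nh/2}\big)U .
\]
Since $Nh\ge D^{1-\eta}$, we have $e^{-Nh/2}\le\tau^m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\Omega_0$ be the event in Lemma~\ref{lem:start}. Let $\Omega_1$ be the event on which Lemma~\ref{lem:drift} applies to $\pm\xi$ with $\kappa=\omega=h/16$, and to every $G_i$ with $\kappa=1/(10n)$ and $\omega=1/(Dh)$. We have $Nh^2\ge N^\eta$ and $N/(Dh)\ge N^\eta$, so $\Prob(\Omega_1^c)\le KN^{m+1}e^{-cN^\eta}$. On $\Omega_1$, the identity $\mathcal L\xi=-\xi$ gives $|\xi|\le3h/16$ throughout $[0,T_*]$.

Let $\sigma$ be the first time $t\ge t_0$ at which either \eqref{eq:trap} fails or some $G_i\ge4/(Dh)$. By Lemma~\ref{lem:U}, the process $U(t)\exp(-KN\tau^m(t-t_0))$, stopped at $\sigma$, is a supermartingale for $t\ge t_0$. The event $\Omega_0$ is determined at time $t_0$, and on it
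\[
\Psi_1(t_0)\le n^{-4}+(n+1)\tau\le n^{-3},\qquad
\Psi_2(t_0)\le-\frac n{10}+n\sqrt h+2h\le0 .
\]
By the maximal inequality, outside a subset of $\Omega_0$ of probability at most $2e^{-N/n^3}$,
\begin{equation}\label{eq:max}
(n+1)A+v\le\Psi_1\le2n^{-3}+K\tau^mT_*\le3n^{-3}\qquad\text{on }[t_0,\sigma\wedge T_*].
\end{equation}
The last inequality uses \eqref{eq:scales}.

Suppose that $\Omega_0$, $\Omega_1$ and \eqref{eq:max} all hold. Then \eqref{eq:trap} holds on the closed interval $[n,\sigma\wedge T_*]$. Apply Lemmas~\ref{lem:large} and~\ref{lem:drift} to $G_i$ with $s=n$. Since $G_i(n)\le2$ and $(t_0-n)/(20n)\ge3$, we get $G_i\le3/(Dh)$ on $[t_0,\sigma\wedge T_*]$. So none of the conditions defining $\sigma$ is met at time $\sigma\wedge T_*$. By right-continuity, $\sigma>T_*$.

Lemma~\ref{lem:large} now gives $y_1\le\lambda_1-1/(4n)$ on $[t_0,T_*]$, and Lemma~\ref{lem:start} gives the same bound on $[0,t_0]$. This proves (i) with $\delta=1/(4n)$ and $c=\eta/2$.

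For (ii), every admitted job of type $1$ is either present at time $T$ or has left. Hence
\[
\lambda_1T\big(1-B_1(T)\big)=\E y_1(X(T))+\int_0^T\E y_1(X(t))\,dt
\le2+T\big(\lambda_1-\delta+2e^{-N^c}\big).
\]
For $T\ge8/\delta$ and large $N$, this gives $\lambda_1B_1(T)\ge\delta/2$. Since $\lambda_1\le2$, (ii) follows.

For (iii), fix $d$ and let $N\to\infty$ in (i). Kurtz's theorem gives $y_1(x(t))\le\lambda_1-\delta$ for $t\le d^{\,m-\eps}$. By Proposition~\ref{prop:unique}, $y_1(\pi)=\lambda_1\phi(u_1(\pi))\ge\lambda_1-\delta/2$ for large $d$. Finally, $|y_1(x)-y_1(\pi)|\le2|x-\pi|$.
\end{proof}

\subsection{Comparison of the upper and lower bounds}

For $\alpha>0$, let $t_{\rm rel}(d,\alpha)$ be the least $t$ such that every fluid solution satisfies $|x(s)-\pi|\le\alpha$ for all $s\ge t$.

\begin{corollary}\label{cor:exp}
For every $m\ge1$,
\[
\sup\ \limsup_{d\to\infty}\frac{\log t_{\rm rel}(d,\alpha)}{\log d}=m,
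\]
where the supremum runs over $\alpha>0$ and all systems with $m$ resources. It is not attained, and it is unchanged if only subcritical systems with $m+1$ job types are allowed.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:upper} bounds each upper limit by $m-\gamma<m$. Theorem~\ref{thm:lower}(iii), with $\alpha<\delta/4$, gives examples where it is at least $m-\eps$.
\end{proof}

The same exponent determines how many retrials can safely be allowed over a given horizon.

\begin{corollary}\label{cor:horizon}
\begin{itemize}
\item[(a)] Let $d\to\infty$ with $N\ge d^{2m+1}$. In every subcritical system with $m$ resources, $B_r(d^m)\to0$ for all $r$, uniformly in the initial state. In the system of Theorem~\ref{thm:lower}, started empty, $B_1(d^{\,m-\eps})$ stays bounded away from $0$.
\item[(b)] Consider the system of Theorem~\ref{thm:lower}, started empty. For every $M$ there is a fixed budget $d_0$ with the following property for all large $T$. If $\min\{d,N\}\ge T^{1/(m-\eps)}$, then the expected number of jobs rejected in $[0,T]$ is at least $M$ times larger with budget $d$ than with budget $d_0$.
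\end{itemize}
\end{corollary}

\begin{proof}
In (a), the quantity $\Delta$ of Theorem~\ref{thm:finite}, at $T=d^m$, is at most $d^{-\gamma}+N^{-\gamma/(2m+1)}\log(2N)$, which tends to $0$. The second claim is Theorem~\ref{thm:lower}(ii).

In (b), with budget $d_0$, Theorem~\ref{thm:finite} gives $B_r(T)\le2e^{-cd_0}$ for all $r$ once $T$, and hence $N$, is large. With budget $d$, Theorem~\ref{thm:lower}(ii) gives $B_1(T)\ge\delta/4$. It suffices to take $d_0$ large.
\end{proof}

\section{Additional proofs}\label{sec:add}

\subsection{Proof for Section~\ref{sec:conv}}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
We smooth $V$ and apply the generator $\mathcal L$ of $X$. Let $W$ be a random point of $\mathcal S$ with a smooth density, compactly supported in the relative interior of $\mathcal S$. Put
\[
\zeta=\frac1{2\sqrt{dN}},\qquad L=\log(2d/\zeta),\qquad
x^\zeta=(1-\zeta)x+\zeta W,\qquad \widetilde V(x)=\E V(x^\zeta).
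\]
All coordinates of $x^\zeta$ are at least $c\zeta$, so $|\nabla V(x^\zeta)|\le KL$. The laws of $x^\zeta$ and $(x')^\zeta$ are at total variation distance at most $K|x-x'|/\zeta$. Hence $\nabla\widetilde V(x)=(1-\zeta)\E\nabla V(x^\zeta)$ is Lipschitz on $\mathcal S$ with constant $KL/\zeta$. Taylor's formula gives
\[
\mathcal L\widetilde V(x)\le\nabla\widetilde V(x)\cdot F(x)+\frac{KL}{\zeta N}.
\]

The field $F$ is Lipschitz on $\mathcal S$ with constant $Kd$. Indeed, $g\le d$, $|ug'(u)|=|\phi'(u)-g(u)|\le d$, and $x_k\le u_r$ for $k\in\K_r$. Since $|x^\zeta-x|\le2\zeta$, we may replace $F(x)$ by $F(x^\zeta)$ to obtain
\[
\mathcal L\widetilde V(x)\le-(1-\zeta)\,\E\mathcal D(x^\zeta)+KL\Big(d\zeta+\frac1{\zeta N}\Big).
\]
Next use Proposition~\ref{prop:ls}, inequality \eqref{eq:pinsker}, and $|x^\zeta-\pi|^2\ge|x-\pi|^2-8\zeta$. This gives
\[
\mathcal L\widetilde V(x)\le-\frac{c\,|x-\pi|^2}{d^{\,m-2\gamma}\log(2d)}+KL\sqrt{d/N}.
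\]
We have $|\widetilde V|\le K\log(2d)$, $L\le K\log(2d)\log(2N)$ and $\log^2(2d)\le Kd^\gamma$. The first claim now follows from Dynkin's formula on $[0,T]$.

In a subcritical system, Proposition~\ref{prop:unique} shows that $u_r(x)\ge c$ whenever $|x-\pi|\le c$, for a suitable $c$. Therefore $1-\phi(u_r(x))\le e^{-cd}+K|x-\pi|^2$ on $\mathcal S$, which gives the second claim.
\end{proof}

\subsection{Proofs for Section~\ref{sec:lower}}

\begin{proof}[Proof of Lemma~\ref{lem:start}]
We generate the small jobs by thinning. Give each server an independent Poisson process of points $(t,\alpha,s)\in(0,\infty)^3$, with intensity $e^{-s}\,dt\,d\alpha\,ds$. A point becomes a small job, admitted at time $t$ with service time $s$, exactly when the server accepts small jobs at time $t-$ and $\alpha\le a_0(t-)$.

Let $L^-$ and $L^+$ be the $M/M/\infty$ queues, started empty, that admit all points of this server with $\alpha\le0.8n$ and $\alpha\le0.9n$ respectively. Put $t_1=n^{-1/2}$. Call the server \emph{regular} if $L^+<n$ on $[0,t_0]$ and $L^-\ge1$ on $[t_1,t_0]$. Bound the probability of each failure by the expected number of crossings of the relevant level. A server is then irregular with probability at most
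\[
n^3\sup_{t}\Prob\big(L^+(t)=n-1\big)+(1+n^2)\sup_{t\ge t_1}\Prob\big(L^-(t)\le1\big).
\]
Here $L^+(t)$ is Poisson with mean at most $0.9n$, and for $t\ge t_1$, $L^-(t)$ is Poisson with mean at least $0.4\sqrt n$. So this probability is at most $n^{-6}$ for large $n$.

Servers are regular independently of one another. The number of large jobs arriving in $[0,t_1]$ is Poisson with mean at most $2mN/\sqrt n$. Hence, with probability at least $1-Ke^{-cN}$, at most $2n^{-6}N$ servers are irregular and at most $N/20$ large jobs arrive in $[0,t_1]$. Assume this from now on. Call a server \emph{good} if it is regular and receives no large job in $[0,t_1]$. At least $9N/10$ servers are good.

Let $\sigma_0$ be the first time at which $u_0<8/9$. Before $\sigma_0$, we have $0.8n\le a_0\le0.9n$ by \eqref{eq:g}. So on $[0,\sigma_0\wedge t_0]$ every server has $k_0\le L^+$, and regular servers have $k_0<n$.

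On this interval, a good server always accepts small jobs and holds every job counted by $L^-$. This follows by induction over the successive events. Up to time $t_1$ the server has no large job and $k_0<n$, so it accepts small jobs. After $t_1$ it has $1\le L^-\le k_0<n$, and again it accepts them. Thus $u_0\ge9/10$ on $[0,\sigma_0\wedge t_0]$, which forces $\sigma_0>t_0$.

It follows that, on $[0,t_0]$, we have $A\le2n^{-6}$ and $v(t)\le\lambda_0(e^{-t}+10^{-d})$. This gives the second assertion for large $n$ and $D$. On $[t_1,t_0]$ we have $z_0\le1/10$, and hence $y_1\le1+z_0\le11/10$. On $[0,t_1]$ we have $y_1\le1/20$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
The martingale $M(t)=Y(t)-\int_0^t\mathcal LY$ has jumps of size at most $2/N$, at total rate at most $KN$. So, for $|\theta|\le N$ and fixed $s$,
\[
\exp\big(\theta(M(t)-M(s))-K\theta^2(t-s)/N\big),\qquad t\ge s,
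\]
is a supermartingale. Take $\theta=\pm c\kappa N$ with $c$ small. The maximal inequality shows that, except with probability $2e^{-c\kappa\omega N}$,
\[
|M(t)-M(s)|\le\omega/4+\kappa(t-s)/2\qquad\text{for all }t\ge s .
\]
Apply this to every $s\le T_*$ that is a multiple of $\omega/2$. Outside an event of the stated probability, the triangle inequality then gives
\[
|M(t)-M(s)|\le\omega+\kappa(t-s)/2\qquad\text{for all }0\le s\le t\le T_* .
\]

Now let $[s,t)$ be as in the statement. If $Y>\omega$ throughout it, then $Y(t)\le Y(s)+\omega-\kappa(t-s)/2$. Otherwise, let $s'$ be the supremum of the times in $[s,t)$ at which $Y\le\omega$. Jumps are at most $\omega$, so $Y(s')\le2\omega$. The same bound applied on $[s',t]$ gives $Y(t)\le3\omega$.
\end{proof}

\end{document}
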